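\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Neff}{N_{\mathrm{eff}}}
\newcommand{\hth}{\hat\theta}

\title{One Exponential Moment Suffices:\\
On the Generalization Bound for Weighted\\ Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted empirical risk minimization (WERM) trains a model on datasets that receive different weights. Kaplan, Xu, Marfoq, Neglia and Santana de Oliveira proposed it as a baseline privacy defense, and bounded its excess risk in terms of the VC dimension and an effective number of samples. Their proof, like the textbook one, first estimates the expected supremum of an empirical process and then shows that the supremum concentrates. We give a proof that needs neither stage. We hide each example among $\lceil N/d\rceil$ independent copies, where $N$ is the sample size and $d$ the VC dimension, and bound one exponential moment of the excess risk directly. Beyond the inequalities of Jensen, Cauchy--Schwarz and Markov, the argument uses only Hoeffding's lemma and Sauer's lemma, and we prove both. It recovers the theorem with its stated constants, for arbitrary weights.
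\end{abstract}

\section{Introduction}

A model is often trained on data whose parts have different privacy requirements. Kaplan et al.~\cite{kaplan} study the case of a training dataset and a reference dataset, and propose to minimize a weighted average of the two empirical risks. Lowering the weight of a dataset protects it, but unequal weights cost accuracy.

Their main theorem on this cost is a generalization bound~\cite[Theorem~3.2]{kaplan}. It says that WERM has roughly the guarantee of ordinary empirical risk minimization on $\Neff$ examples, where $1/\Neff$ is the sum of the squared weights of the examples. Their proof and the standard alternative both have two stages. One bounds the mean of the largest gap between expected and empirical risk over the model class. The other uses McDiarmid's inequality to obtain the required dependence on the confidence level.

\medskip\noindent\textbf{Contributions.}
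We prove the theorem in one stage. The proof introduces one auxiliary random variable and conditions it in two ways. The first conditioning bounds it below, in mean, by the excess risk up to an error $d/N$. The second reduces it to finitely many sums of independent terms. No supremum over the class, Rademacher average or martingale appears. The auxiliary construction is Catoni's shadow sample~\cite{catoni04}. Our contribution is to show that a stripped-down use of it, applied to the excess risk itself, replaces both stages and keeps the constants.

Section~\ref{sec:background} fixes notation and reviews earlier proofs. Section~\ref{sec:theory} explains the method and states the theorem, Section~\ref{sec:discussion} compares the proofs and examines the hypotheses, and Section~\ref{sec:conclusion} concludes. The complete proof is in Appendix~\ref{app:proof}. The other theorem of~\cite{kaplan}, on differential privacy, is independent of this one, and Appendix~\ref{app:privacy} comments on it.

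\section{Background}\label{sec:background}

\subsection{Machine Learning Notation}\label{sec:notation}

The data $D=(z_1,\dots,z_N)$ are independent examples $z_i=(x_i,y_i)$ from a distribution $\mathbb D$. Like~\cite{kaplan}, we use the VC dimension as defined in~\cite{ssbd}. Thus the models $f_\theta$, $\theta\in\Theta$, are binary-valued, and $d\ge1$ is the size of the largest set of inputs that they shatter, that is, label in every possible way. Appendix~\ref{app:real} covers models that output confidence values.

Write $\ell_\theta(x,y)=\ell(f_\theta(x),y)$ for the loss. Given fixed weights $a_1,\dots,a_N\ge0$ with sum $1$, put
\[
L(\theta)=\E_{z\sim\mathbb D}\,\ell_\theta(z),\qquad
\hat L(\theta)=\sum_{i=1}^N a_i\,\ell_\theta(z_i),\qquad
\Neff=\Bigl(\sum_{i=1}^N a_i^2\Bigr)^{-1}\le N .
\]
WERM returns a minimizer $\hth$ of $\hat L$. With $\theta^*$ a minimizer of $L$, its excess risk is
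\[
\Delta=L(\hth)-L(\theta^*).
\]
As usual, $\hth$ is a measurable function of $D$, and $\ell_\theta(z)$ is jointly measurable.

The setting of~\cite{kaplan} has $N_T$ training examples of weight $(1-w)/N_T$ and $N_R$ reference examples of weight $w/N_R$, so that
\[
\Neff=\Bigl[\frac{(1-w)^2}{N_T}+\frac{w^2}{N_R}\Bigr]^{-1}.
\]
Their extension to several datasets is the case $a_i=w_m/N_m$ on the $m$th dataset.

\subsection{Existing Proofs}

Bounds for weighted risks have been studied in domain adaptation~\cite{bendavid}, in learning from untrusted sources~\cite{kl}, and in federated learning~\cite{marfoq}. Three lines of argument are relevant here.

\subsubsection{The original proof}
Kaplan et al.\ bound $\E\sup_\theta|L(\theta)-\hat L(\theta)|$ in their Lemma~1. They use a ghost sample, random signs, Hoeffding's inequality, a union bound, a tail integration and Sauer's lemma. They then apply McDiarmid's inequality~\cite{mcdiarmid} to the supremum and Hoeffding's inequality to $\theta^*$.\footnote{The constants in their proof of Lemma~1 need attention. For summands in $[-a_i,a_i]$, Hoeffding's exponent is $-\Neff\rho^2/2$ rather than $-2\Neff\rho^2$, and the class is restricted to $2N$ points rather than $N$. We do not use that lemma.}

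\subsubsection{Rademacher complexity}
The simplest earlier route to the theorem that we know is the textbook one; see~\cite[Chapter~3]{mrt} or~\cite[Theorem~9.5]{bss}, and~\cite{kl} for weights. Symmetrization bounds the expected supremum by a Rademacher average. Massart's maximal inequality and Sauer's lemma bound that average. McDiarmid's inequality then gives the tail.

\subsubsection{Large ghost samples}
The ghost sample of Vapnik and Chervonenkis~\cite{vc} has the same size as the data. Devroye~\cite{devroye} obtained the sharp exponent by enlarging it; see also~\cite{leboeuf}. The work closest to ours is Catoni's~\cite{catoni04,catoni07}. He gives each example its own group of shadow copies, uses exchangeability within each group, and integrates the copies out by Jensen's inequality. We borrow these three ideas. His bounds concern the unweighted $0$--$1$ loss and have refined variance terms, obtained through PAC-Bayesian inequalities with partially exchangeable priors. The description of the construction by a table and random indices comes from work on conditional mutual information~\cite{sz,haghifam}.

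\section{Generalization of Weighted Empirical Risk Minimization}\label{sec:theory}

\subsection{Motivation}

For a finite class, an excess risk bound takes a single step: sum the exponential moments of the models. An ordinary ghost sample makes a VC class finite, but the same step then yields a confidence term twice as large as the theorem allows. The two-stage proofs avoid this loss by using the ghost sample only for the mean.

The factor $2$ is the case $k=2$ of $k/(k-1)$, where $k$ is the number of candidates among which each example is hidden. The number of labelings grows only polynomially in $k$. We can therefore afford to take $k$ so large that the second stage is unnecessary.

\subsection{Method}

We draw a table with $N$ rows of $k=\lceil N/d\rceil$ examples and select the data by choosing one entry at random from each row. Let $X_\theta$ be the weighted loss of $\theta$ on the whole table minus its weighted loss on the selected entries. We examine $X_{\hth}-X_{\theta^*}$ in two ways.
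\begin{enumerate}
\item Given the data, the other entries form a test set. The conditional mean of $X_{\hth}-X_{\theta^*}$ is then at least $\Delta-d/N$.
\item Given the table, the class is finite and the rows are sampled independently. Hoeffding's lemma then bounds the exponential moments.
\end{enumerate}
Jensen's inequality joins the two statements. The weights cause no difficulty, because an example is only ever exchanged with others of the same weight.

\subsection{WERM's Model Utility}

\begin{theorem}[Generalization bound]\label{th:main}
Let the loss take values in $[0,1]$, let $N\ge d$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, we have both
\begin{equation}\label{eq:direct}
\Delta\le\frac dN+\sqrt{\frac{2\,(H+\ln(1/\delta))}{\Neff}}
\end{equation}
and
\begin{equation}\label{eq:source}
L(\hth)\le\min_{\theta\in\Theta}L(\theta)
+2\sqrt{\frac d{\Neff}}\sqrt{\gamma_2+\ln\frac Nd}
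+\sqrt{\frac{2\ln(2/\delta)}{\Neff}},
\end{equation}
where:
\[
H=d\ln\frac{eN}{d},\qquad \gamma_2=\max\Bigl\{\frac4d,1\Bigr\}.
\]
\end{theorem}

Inequality~\eqref{eq:source} is Theorem~3.2 of~\cite{kaplan}. Appendix~\ref{app:proof} proves~\eqref{eq:direct} and deduces~\eqref{eq:source} from it. Apart from the term $d/N$, inequality~\eqref{eq:direct} is the usual bound for a finite class of $(eN/d)^d$ models.

\section{Discussion}\label{sec:discussion}

\subsection{Comparison of the Proofs}

Table~\ref{tab:comparison} lists what each proof needs once its cited tools are unfolded. All three use the lemmas of Hoeffding and Sauer, together with auxiliary examples. The present proof removes the other tools and adds none in their place. Since it takes no supremum over $\Theta$, it also needs no assumption that such a supremum is measurable.

\begin{table}[ht]
\centering
\caption{Ingredients of three proofs of~\eqref{eq:source}. The textbook proof is counted in its economical form, with $\theta^*$ handled inside McDiarmid's inequality.}\label{tab:comparison}
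\smallskip
\begin{tabular}{lccc}
\toprule
 & Kaplan et al. & Textbook & This paper\\
\midrule
Bound on an expected supremum & yes & yes & no\\
Tail integration or Massart's inequality & yes & yes & no\\
McDiarmid's inequality & yes & yes & no\\
Separately optimized exponential bounds & 3 & 2 & 1\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Range of Sample Sizes}

The condition $N\ge d$ is not printed in~\cite{kaplan}, but the form of Sauer's lemma used there requires it. For $d/2\le N<d$, inequality~\eqref{eq:source} holds trivially, since its middle term is at least $2\sqrt{1-\ln2}>1$.

Some lower bound on $N$ is necessary. For $d\ge4$ and $N<d/e$, the quantity $\gamma_2+\ln(N/d)$ is negative. At $N=\lceil d/e\rceil$ the inequality is false for large $d$. To see this, take all binary functions on $d$ equally likely inputs, with labels $0$, equal weights and the $0$--$1$ loss. The minimizer that predicts $1$ on every unseen input has $\Delta\ge1-N/d\to1-1/e$. But $\gamma_2+\ln(N/d)\le e/d$, so both error terms in~\eqref{eq:source} tend to $0$ for fixed $\delta$.

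\section{Conclusion and Future Work}\label{sec:conclusion}

The generalization bound for WERM follows from the finite-class calculation, performed on a table of independent copies. The gain is in the proof rather than the rate: chaining removes the logarithm at the price of larger constants. It would be interesting to remove it by an argument as short as this one.

\appendix

\section{Theoretical Analysis}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:proof}

We use two classical lemmas. Their standard proofs follow the main argument.

\begin{lemma}[Hoeffding~\cite{hoeffding}]\label{lem:hoeffding}
If $Y$ has mean zero and lies in an interval of length $c$, then $\E e^{sY}\le e^{s^2c^2/8}$ for all real $s$.
\end{lemma}

\begin{lemma}[Sauer, Shelah, Vapnik--Chervonenkis~\cite{sauer,shelah,vc}]\label{lem:sauer}
If $m\ge d\ge1$ and $V\subseteq\{0,1\}^m$ shatters no set of more than $d$ coordinates, then $|V|\le(em/d)^d$.
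\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $k=\lceil N/d\rceil$ and $v=\sum_i a_i^2=1/\Neff$. Let $Z=(Z_{ij})$ be an $N\times k$ table of independent draws from $\mathbb D$. Let $J=(J_1,\dots,J_N)$ be uniform on $\{1,\dots,k\}^N$ and independent of $Z$. The entries $z_i=Z_{iJ_i}$ are independent draws from $\mathbb D$, so we may take them as the data $D$. Define
\[
X_\theta=\sum_{i=1}^N a_i\Bigl(\frac1k\sum_{j=1}^k\ell_\theta(Z_{ij})-\ell_\theta(Z_{iJ_i})\Bigr).
\]

\emph{Condition on $J$ and $D$.} This fixes $\hth$, while the $k-1$ unselected entries of each row still have law $\mathbb D$. So for $\theta\in\{\hth,\theta^*\}$ the conditional mean of $X_\theta$ is $(1-1/k)(L(\theta)-\hat L(\theta))$. Since $\hat L(\hth)\le\hat L(\theta^*)$ and $\Delta\le1$,
\begin{equation}\label{eq:mean}
\E[X_{\hth}-X_{\theta^*}\mid J,D]\ \ge\ (1-1/k)\,\Delta\ \ge\ \Delta-d/N .
\end{equation}

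\emph{Condition on $Z$ instead.} For fixed $\theta$, the variable $X_\theta$ is a sum of independent centered terms, the $i$th lying in an interval of length $a_i$. Lemma~\ref{lem:hoeffding} gives $\E[e^{\pm2\lambda X_\theta}\mid Z]\le e^{\lambda^2v/2}$ for every $\lambda>0$. As a function of $J$, the variable $X_\theta$ is determined by the values of $f_\theta$ on the $kN$ inputs in the table. By Lemma~\ref{lem:sauer} and $k\le eN/d$, there are at most $(ekN/d)^d\le e^{2H}$ such functions. For every $J$, the number $e^{2\lambda X_{\hth}}$ is one term in the sum of $e^{2\lambda X}$ over these functions $X$. Therefore
\begin{equation}\label{eq:moments}
\E e^{2\lambda X_{\hth}}\le e^{2H+\lambda^2v/2},
\qquad
\E e^{-2\lambda X_{\theta^*}}\le e^{\lambda^2v/2}.
\end{equation}

\emph{Combine.} By~\eqref{eq:mean} with Jensen's inequality, and then by Cauchy--Schwarz with~\eqref{eq:moments},
\[
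\E e^{\lambda(\Delta-d/N)}\ \le\ \E e^{\lambda(X_{\hth}-X_{\theta^*})}\ \le\ e^{H+\lambda^2v/2}.
\]
For $t>0$, Markov's inequality with $\lambda=t/v$ gives $\Prob(\Delta>d/N+t)\le e^{H-t^2/(2v)}$. Setting the right side equal to $\delta$ proves~\eqref{eq:direct}.

To deduce~\eqref{eq:source}, put $B=\sqrt{H/\Neff}$. The middle term of~\eqref{eq:source} is at least $2B$, because $\gamma_2\ge1$. If $2B\ge1$, we are done since $\Delta\le1$. Otherwise $d/N\le B^2\le B/2$, and~\eqref{eq:direct} gives
\[
\Delta\le\Bigl(\frac12+\sqrt2\Bigr)B+\sqrt{\frac{2\ln(1/\delta)}{\Neff}}
\le2B+\sqrt{\frac{2\ln(2/\delta)}{\Neff}}.\qedhere
\]
\end{proof}

\subsubsection{Proofs of Lemmas~\ref{lem:hoeffding} and~\ref{lem:sauer}}

\begin{proof}[Proof of Lemma~\ref{lem:hoeffding}]
The function $\psi(s)=\ln\E e^{sY}$ satisfies $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $Y$ under the law reweighted by $e^{sY-\psi(s)}$. This is at most $c^2/4$, since $Y$ stays within $c/2$ of the midpoint of its interval. Integrating twice gives $\psi(s)\le s^2c^2/8$.
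\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sauer}]
Fix $p\in(0,1]$. We show by induction on $m$ that $|V|\le p^{-d}(1+p)^m$ for all $m,d\ge0$. If $m=0$ or $d=0$, then $|V|\le1$. Otherwise, let $V'$ be the set of vectors in $\{0,1\}^{m-1}$ with at least one extension in $V$, and $V''$ the set of those with both. The set $V'$ shatters at most $d$ coordinates. The set $V''$ shatters at most $d-1$, since adding the last coordinate to a set it shatters gives one shattered by $V$. Hence
\[
|V|=|V'|+|V''|\le(p^{-d}+p^{1-d})(1+p)^{m-1}=p^{-d}(1+p)^m .
\]
Now take $p=d/m$ and use $1+p\le e^p$.
\end{proof}

\subsection{Extension to Real-Valued Models}\label{app:real}

For models that output confidence values, the usual substitute for the VC dimension is the pseudo-dimension of the losses. This is the VC dimension of the functions $(z,u)\mapsto\mathbf 1\{u<\ell_\theta(z)\}$. Theorem~\ref{th:main} holds with this meaning of $d$ as well, by the standard device of random thresholds.

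Attach to each entry of the table an independent uniform variable $U_{ij}\in[0,1]$. In the definition of $X_\theta$ only, replace $\ell_\theta(Z_{ij})$ by $\mathbf 1\{U_{ij}<\ell_\theta(Z_{ij})\}$, including at the selected entries. The learner does not see $U$, so the conditional mean in~\eqref{eq:mean} is unchanged. Conditioning on $(Z,U)$ gives~\eqref{eq:moments} as before, and the rest of the proof is identical.

\section{A Remark on the Privacy Theorem}\label{app:privacy}

Theorem~3.1 of~\cite{kaplan} concerns $K$ steps of noisy gradient descent. Each step draws a batch of $\alpha N_m$ examples from dataset $m$, clips their gradients to norm $C$, and weights them by $w_m/(\alpha N_m)$. It releases the sum over all datasets plus noise $\mathcal N(0,\sigma^2C^2I)$. Here $\sigma\ge\alpha\sqrt K\,cC/\epsilon_0$ with $c=\sqrt{2\ln(1.25/\delta)}$. The claim is $(O(\epsilon_m),\delta)$-differential privacy for dataset $m$, where $\epsilon_m=\epsilon_0w_m/N_m<1$. If the implied constant may depend on $\alpha$ and $C$, this follows from the standard composition of Gaussian mechanisms (see~\cite{bunsteinke}).

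Indeed, put $b=2\epsilon_m/(\alpha^2C)$, fix the batch indices, and replace one example of dataset $m$. Given the earlier releases, the mean at step $t$ moves by $\sigma Cu_t$, where $\|u_t\|\le b/(c\sqrt K)$. The log-likelihood ratio of the two transcripts is
\[
\sum_{t=1}^K\langle u_t,\xi_t\rangle+\frac12\sum_{t=1}^K\|u_t\|^2,
\]
where each $\xi_t$ is standard Gaussian and independent of the past. By successive conditioning, the first sum has moment generating function at most $e^{s^2b^2/(2c^2)}$. It therefore exceeds $b$ with probability at most $e^{-c^2/2}<\delta$. The second term is at most $b^2/(2c^2)\le2b^2$. Averaging over the batches gives $(b+2b^2,\delta)$-privacy, and $b+2b^2=O_{\alpha,C}(\epsilon_m)$. We do not claim a constant independent of $\alpha$ and $C$.

\end{document}
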